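# The Optimal Work of Feasible Methods Using Gradient Approximations for Min Max Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem $\min\{\phi(x)\mid g(x)\le 0\}$, with $\phi(x)=\max\{f(x,y)\mid y\in\Omega_y\}$, where $\Omega_y$ is compact and convex, $f(x,\cdot)$ is concave, and $f$, $g$ have Lipschitz gradients with a known constant. No convexity in $x$ and no constraint qualification are assumed. The gradient of $f$ can be approximated within any tolerance $\delta$ at a cost of order $\delta^{-\gamma}$. The constraints and the required projections are computed exactly and are not charged for.

We present a randomized feasible method which, from a feasible start, finds an $\varepsilon$-stationary pair of Fritz John type with probability at least $3/4$. Its expected work is $O(\varepsilon^{-3-3\gamma/2})$ for $0\le\gamma<2$, and $O(\varepsilon^{-2-2\gamma})$ for $\gamma>2$. In unrestricted dimension, both orders are optimal among randomized methods which evaluate $f$ only at feasible points. For $\gamma=2$ the bounds differ by a factor $\log^2(1/\varepsilon)$. Every such method which fixes its precision, or only refines it, needs work of order $\varepsilon^{-3-2\gamma}$.

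## I. Introduction

Klessig and Polak [1] constructed a method of feasible directions which works with approximations to the cost and its gradient, and refines them as it proceeds. They applied it to min max problems with nonconvex constraints on $x$. Their main theorems, (3.80) and (5.32) in [1], assert that the accumulation points of a sieved sequence are stationary. They expected progressive refinement to be much more efficient than fixed precision, but gave no bound on the work.

Much has been learned since. For minimization, variable precision is treated systematically in [2] and [3]. For nonconvex-concave problems with exact gradients and a convex feasible set, $\varepsilon^{-3}$ evaluations suffice, up to logarithms, to make the gradient of the Moreau envelope of $\phi$ smaller than $\varepsilon$ [4], [5]. Pan, Zheng and Li [6] removed the logarithms and proved a matching lower bound for deterministic methods; see also [7]. For other classes of functional constraints, under regularity conditions and with other optimality measures, the recent bounds are $\varepsilon^{-4}$ for coupled constraints [8] and $\varepsilon^{-6}\log(1/\varepsilon)$ for semi-infinite ones [9]. The effect of errors on accelerated convex methods is studied in [10], [11], and schedules of tolerances for given methods are optimized in [12]. Multilevel estimates reduce the cost of bias in stochastic optimization [13], [14]. We know of no earlier determination of the least total work for a nonconvex-concave problem in which precision must be paid for.

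We shall determine this work for problems with Lipschitz gradients and nonconvex constraints. When a tolerance $\delta$ costs $\delta^{-\gamma}$, the optimal order is
$$\varepsilon^{-\max\{3+3\gamma/2,\;2+2\gamma\}},$$
apart from a logarithmic gap at $\gamma=2$. For every $\gamma>0$ this is smaller, by a power of $\varepsilon$, than the work $\varepsilon^{-3-2\gamma}$ needed by any method, accelerated or not, whose tolerances never increase. In the worst case, therefore, variable precision does pay, but only if coarse and fine approximations are interleaved. For $\gamma=0$ we obtain the order $\varepsilon^{-3}$ of [6], now with nonconvex constraints.

Unlike [1], we require Lipschitz constants, exact projections and random numbers, and our work bounds require known tolerances. On the other hand, we use no values of $f$, and we allow errors in $\nabla f$ as well as in the inner maximization.

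Several of our tools are borrowed. The method uses the moving balls of [15], a proximal outer loop as in [4], [5], the accelerated scheme of [16], [17], and the random truncation of [18]. The lower bound uses a chain of hidden variables as in [19], with inner chains as in [20], [6]. Concealing information within an oracle's error goes back at least to [21]. Our chain is built so that the force on each maximizing variable stays bounded, however large the other variables are made.

Section II describes the model. We construct the method in Section III and prove its optimality in Section IV. In Section V we recover the convergence conclusion of [1], also when the errors are unknown.

## II. A Model for Computation with Approximations

All norms are Euclidean, and $\Pi_X$ denotes projection onto a closed convex set $X$. Consider the problem

**2.1** $\quad\min\{\phi(x)\mid x\in\Omega_x\},\qquad \phi(x)=\max_{y\in\Omega_y}f(x,y),$

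where $\Omega_x=\{x\in\mathbb R^n\mid g^q(x)\le0,\ q=1,\dots,\nu\}$.

**2.2 Assumptions:** Positive numbers $L,D,\Delta$ and points $x_0\in\Omega_x$, $y_0\in\Omega_y$ are given, such that

(i) $\Omega_y\subset\mathbb R^m$ is compact and convex, with diameter at most $D$;

(ii) $f$ is continuously differentiable near $\Omega_x\times\Omega_y$, $\nabla f$ is $L$-Lipschitz on $\Omega_x\times\Omega_y$, and $f(x,\cdot)$ is concave on $\Omega_y$ for $x\in\Omega_x$;

(iii) each $\nabla g^q$ is $L$-Lipschitz on $\mathbb R^n$;

(iv) $\phi(x_0)-\inf_{\Omega_x}\phi\le\Delta$.

**2.3 Definition:** For $(x,y)\in\Omega_x\times\Omega_y$ and $u\in\mathbb R^n$, let
$$\psi(x,u)=\min_\lambda\Big\{\frac1L\Big\|\lambda_0u+\sum_{q=1}^\nu\lambda_q\nabla g^q(x)\Big\|^2+\sum_{q=1}^\nu\lambda_q|g^q(x)|\Big\},$$
$$\Theta(x,y)=\psi(x,\nabla_xf(x,y))+\phi(x)-f(x,y),$$
where $\lambda_0,\dots,\lambda_\nu$ are nonnegative and sum to one. The pair $(x,y)$ is *$\varepsilon$-stationary* if $\Theta(x,y)\le\varepsilon^2/L$.

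The zeros of $\Theta$ have the two properties asserted in theorem (5.32) of [1].

**2.4 Proposition:** $\Theta$ is continuous and nonnegative. If $\Theta(x,y)=0$, then $f(x,y)=\phi(x)$, and there is no $h$ such that $\langle\nabla g^q(x),h\rangle<0$ for all active $q$ and $\langle\nabla_xf(x,y'),h\rangle<0$ for all maximizers $y'$ of $f(x,\cdot)$.

*Proof:* Continuity follows because $\lambda$ and $y$ range over compact sets. If $\Theta=0$, then $y$ is a maximizer, and a convex combination of $\nabla_xf(x,y)$ and the active constraint gradients vanishes. ∎

**2.5 Comment:** Suppose that $\nu=0$ and that $(x,y)$ is $\varepsilon$-stationary. Let $\hat x$ minimize $\phi+L\|\cdot-x\|^2$, and let $d=\|\hat x-x\|$. Then
$$\phi(x)-Ld^2\ge\phi(\hat x)\ge f(\hat x,y)\ge\phi(x)-\varepsilon^2/L-\varepsilon d-Ld^2/2.$$
Hence the gradient of the Moreau envelope used in [6] has norm $2Ld\le6\varepsilon$.

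**2.6 Definition:** A *call* consists of a point $(x,y)\in\Omega_x\times\Omega_y$ and a tolerance $\delta>0$. An *oracle* answers with a vector $G=(G_x,G_y)$ such that $\|G-\nabla f(x,y)\|\le\delta$. The answer may be any such function of the present and earlier calls. A call costs $c(\delta)$, where $c\ge1$ is nonincreasing, and the *work* is the sum of these costs. The constraints are known exactly, and other computations are free.

A method has *accuracy* $\varepsilon$ if its output is $\varepsilon$-stationary with probability at least $3/4$, for every oracle and every problem satisfying (2.2), in every dimension.

We shall always suppose that $0<\varepsilon\le\min\{LD,\sqrt{L\Delta}\}$, and we write

**2.7** $\quad\Lambda=LD/\varepsilon,\qquad\delta_-=LD\,\Lambda^{-2},\qquad\delta_+=LD\,\Lambda^{-3/2}.$

## III. A Feasible Method with Random Truncation

Let $J$ be the least integer such that $N=4^J\ge100\Lambda$. For $l=0,\dots,J$, define

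**3.1** $\quad\delta_l=2^{-l}LD\,N^{-3/2},\qquad H=\sum_{k=0}^J2^{-k}\sqrt{c(\delta_k)},\qquad P_l=\min\{1,\,2^{-l}H/\sqrt{c(\delta_l)}\}.$

Then $1=P_0\ge\dots\ge P_J>0$. Moreover, $\delta_0$ and $\delta_J=LD/N^2$ are within absolute constant factors of $\delta_+$ and $\delta_-$, respectively.

**3.2 Approximations Subprocedure:** A point $(x,y)$ must be supplied.

*Step 0:* Draw $j\in\{0,\dots,J\}$ so that $\Pr(j\ge l)=P_l$.

*Step 1:* Make calls at $(x,y)$ with the tolerances $\delta_0,\dots,\delta_j$, in this order. Let $u_0,\dots,u_j$ be the $y$-components of the answers.

*Step 2:* Return $U=u_0+\sum_{l=1}^j(u_l-u_{l-1})/P_l$.

**3.3 Lemma:** Conditionally on all that precedes Step 0, the expected work of (3.2) is at most $H^2$, and
$$\|EU-\nabla_yf(x,y)\|\le\delta_J,\qquad E\|U-EU\|^2\le22\delta_0^2 .$$

*Proof:* The expected work is $\sum P_lc(\delta_l)\le H^2$. Let $u_0,\dots,u_J$ be the answers which would be given if $j=J$; they do not depend on $j$. The variables $Z_l=\mathbf 1\{j\ge l\}/P_l$ form a martingale with $Z_0=1$, and summation by parts gives
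$$U-u_J=\sum_{l=1}^J(Z_l-Z_{l-1})(u_J-u_{l-1}).$$
Thus $EU=u_J$. The terms are orthogonal, $E(Z_l-Z_{l-1})^2\le1/P_l$, and $\|u_J-u_{l-1}\|\le4\delta_l$. The variance is therefore at most
$$16\delta_0^2\sum_{l=1}^J\max\{4^{-l},\,2^{-l}\sqrt{c(\delta_l)}/H\}\le16\delta_0^2\cdot\tfrac43.\qquad∎$$

For $z\in\Omega_x$, define
$$\hat g^q(x)=g^q(z)+\langle\nabla g^q(z),x-z\rangle+\tfrac L2\|x-z\|^2,$$
$$X=\{x\mid\hat g^q(x)\le0\ \ \forall q\},\qquad K(x,y)=f(x,y)+L\|x-z\|^2 .$$
Since $g^q\le\hat g^q$, the convex set $X$ satisfies $z\in X\subset\Omega_x$. On $X$, the function $K(\cdot,y)$ is $L$-strongly convex. Denote its minimum by $d(y)$ and its minimizer by $\xi(y)$.

**3.4 Saddle Point Subprocedure:** A point $z\in\Omega_x$ must be supplied. Write $W_t=t(t+1)/2$ and $\tau_t=t/W_t$.

*Step 0:* Set $x^0=z$, $y^0=v^0=y_0$ and $t=1$.

*Step 1:* Set $p^t=(1-\tau_t)y^{t-1}+\tau_tv^{t-1}$.

*Step 2:* Set $\xi_0=x^{t-1}$. For $k=0,\dots,4$, make a call at $(\xi_k,p^t)$ with tolerance $\delta_0$, and set $\xi_{k+1}=\Pi_X(z-G_x/(2L))$. Set $x^t=\xi_5$.

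*Step 3:* Use (3.2) at $(x^t,p^t)$ to compute $U^t$.

*Step 4:* Set $v^t=\Pi_{\Omega_y}(v^{t-1}+tU^t/(14L))$ and $y^t=(1-\tau_t)y^{t-1}+\tau_tv^t$.

*Step 5:* If $t<N$, set $t=t+1$ and go to Step 1; else, return $\bar x=\sum_{t=1}^Ntx^t/W_N$ and $\bar y=y^N$.

**3.5 Algorithm for Min Max Problems:**

*Step 0:* Set $z_0=x_0$ and $I=\lceil62L\Delta/\varepsilon^2\rceil$.

*Step 1:* For $i=1,\dots,I$, use (3.4) with $z=z_{i-1}$, and set $(z_i,\bar y_i)=(\bar x,\bar y)$.

*Step 2:* Return $(z_i,\bar y_i)$, with $i$ drawn uniformly from $\{1,\dots,I\}$.

Every point constructed is feasible, whatever the errors may be.

The next three lemmas concern one execution of (3.4). Let
$$A_t=K(x^t,y^t)-d(y^t),\qquad B_t=K(x^t,y^{t-1})-d(y^{t-1}),\qquad b_t=\|v^t-v^{t-1}\|,$$
$$\Gamma=\max_{y\in\Omega_y}K(\bar x,y)-d(\bar y),\qquad\Psi=\Gamma+L\|\bar x-z\|^2 .$$
All of these are nonnegative. Note that $\|y^t-p^t\|=\tau_tb_t$ and $W_t\tau_t^2\le2$.

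**3.6 Lemma:** With sums over $t=1,\dots,N$,
$$\sum(W_tA_t-W_{t-1}B_t)\le\frac{21NW_N\delta_0^2}{L}+\frac{9L}2\sum b_t^2+\frac{L\|\bar x-z\|^2+2\Gamma+LD^2}{10}.$$

*Proof:* The map $x\mapsto\Pi_X(z-\nabla_xf(x,y)/(2L))$ is $\frac12$-Lipschitz in each of $x$ and $y$, and its fixed point is $\xi(y)$. Hence $\xi(\cdot)$ is 1-Lipschitz. With $r_t=\|x^{t-1}-\xi(p^t)\|$, the points of Step 2 satisfy
$$\|\xi_k-\xi(p^t)\|\le2^{-k}r_t+\delta_0/L .$$
In particular, $\|\xi_5-\xi_4\|\le r_t/10+2\delta_0/L$.

For the last answer $G$ in Step 2, the vector $-G_x-2L(x^t-z)$ is normal to $X$ at $x^t$. Its sum with $\nabla_xK(x^t,y^t)$ has norm at most $3\delta_0+Lr_t/10+L\tau_tb_t$. By strong convexity, $A_t$ is at most the square of this number divided by $2L$. Thus

**3.7** $\quad A_t\le13.5\,\delta_0^2/L+0.015\,Lr_t^2+1.5\,L\tau_t^2b_t^2 .$

For $t\ge2$, the triangle inequality through $\xi(y^{t-1})$ and $x^t$ gives
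$$r_t\le\sqrt{2A_{t-1}/L}+\sqrt{2B_t/L}+r_t/32+\delta_0/L,$$
so that $Lr_t^2\le7(A_{t-1}+B_t)+4\delta_0^2/L$. Since $W_t\le3W_{t-1}$, we obtain
$$W_tA_t\le14W_t\delta_0^2/L+\tfrac13W_{t-1}(A_{t-1}+B_t)+3Lb_t^2 .$$

For $t=1$, we have $r_1\le\|z-\bar x\|+\|\bar x-\xi(\bar y)\|+D$ and $L\|\bar x-\xi(\bar y)\|^2\le2\Gamma$. Hence
$$Lr_1^2\le3(L\|\bar x-z\|^2+2\Gamma+LD^2).$$
Add the inequalities for $t\ge2$ to (3.7) for $t=1$, move the terms $W_{t-1}A_{t-1}$ to the left, and multiply by $3/2$. The lemma follows, since $B_t\ge0$. ∎

**3.8 Lemma:** Conditionally on all that precedes the execution of (3.4),
$$\tfrac34E\Psi\le\phi(z)-E\phi(\bar x)+128LD^2/N^2 .$$

*Proof:* Let
$$\ell_t(y)=K(x^t,p^t)+\langle\nabla_yf(x^t,p^t),y-p^t\rangle,\qquad e_t=\nabla_yf(x^t,p^t)-U^t.$$
By concavity, $\ell_t\ge K(x^t,\cdot)$. By the Lipschitz condition, $K(x^t,y^t)\ge\ell_t(y^t)-L\tau_t^2b_t^2/2$. Since $W_ty^t=W_{t-1}y^{t-1}+tv^t$, these facts give
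$$t\,\ell_t(v^t)\le W_td(y^t)-W_{t-1}d(y^{t-1})+W_tA_t-W_{t-1}B_t+Lb_t^2 .$$
For any $y\in\Omega_y$, the projection in Step 4 and Young's inequality give, respectively,
$$t\langle U^t,y-v^t\rangle\le7L(\|y-v^{t-1}\|^2-\|y-v^t\|^2-b_t^2),$$
$$t\langle e_t,y-v^t\rangle\le t\langle e_t,y-v^{t-1}\rangle+t^2\|e_t\|^2/(4L)+Lb_t^2 .$$

The three left sides add up to $t\,\ell_t(y)\ge tK(x^t,y)$. We sum over $t$, use the convexity of $K(\cdot,y)$ and lemma (3.6), and maximize over $y$. The terms $Lb_t^2$ have total coefficient $-1/2$ and may be dropped. Since $W_N\ge1$, we find that

**3.9** $\quad\Gamma\le(L\|\bar x-z\|^2+2\Gamma)/10+R,$

where
$$R=\frac{21N\delta_0^2}L+\frac1{W_N}\Big[8LD^2+\sum\frac{t^2\|e_t\|^2}{4L}+\max_{y\in\Omega_y}\sum t\langle e_t,y-v^{t-1}\rangle\Big].$$

By lemma (3.3), $e_t$ is the sum of a vector of norm at most $\delta_J$ and a martingale difference $m_t$, with $E\|m_t\|^2\le22\delta_0^2$. Also, $E\|e_t\|^2\le23\delta_0^2$. The maximum in $R$ is at most
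$$W_ND\delta_J+D\Big\|\sum tm_t\Big\|+\sum t\langle m_t,y_0-v^{t-1}\rangle ,$$
and the last sum has mean zero. Since $\sum t^2\le NW_N$ and $\delta_J=\delta_0/\sqrt N$, we get
$$ER\le\frac{27N\delta_0^2}L+\frac{16LD^2}{N^2}+\frac{8D\delta_0}{\sqrt N}=\frac{51LD^2}{N^2}.$$

Finally,
$$\phi(\bar x)+L\|\bar x-z\|^2=d(\bar y)+\Gamma\le\phi(z)+\Gamma,$$
so that $\Psi\le\phi(z)-\phi(\bar x)+2\Gamma$. By (3.9), $2\Gamma\le\Psi/4+5R/2$. Taking expectations completes the proof. ∎

**3.10 Lemma:** $\Theta(\bar x,\bar y)\le23\Psi$.

*Proof:* Let $x^\circ=\xi(\bar y)$, $a=\|\bar x-z\|$ and $b=\|\bar x-x^\circ\|$, so that $Lb^2\le2\Gamma$. The Fritz John theorem gives multipliers as in (2.3) such that
$$\lambda_0\nabla_xK(x^\circ,\bar y)+\sum_q\lambda_q\nabla\hat g^q(x^\circ)=0,\qquad\lambda_q\hat g^q(x^\circ)=0\quad\forall q.$$
These gradients differ from $\nabla_xf(\bar x,\bar y)$ and $\nabla g^q(\bar x)$, respectively, by at most $2La+3Lb$. The first term in $\psi$ is therefore at most
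$$L(2a+3b)^2\le22L(a^2+b^2/2)\le22\Psi.$$

The function $\lambda_0K(\cdot,\bar y)+\sum\lambda_q\hat g^q$ is convex on $X$ and is minimized at $x^\circ$. Moreover, $0\ge g^q(\bar x)\ge\hat g^q(\bar x)-La^2$. Hence
$$\sum_q\lambda_q|g^q(\bar x)|\le K(\bar x,\bar y)-d(\bar y)+La^2 .$$
Adding $\phi(\bar x)-f(\bar x,\bar y)$ to the right side gives exactly $\Psi$. ∎

**3.11 Theorem:** Under assumptions (2.2), the output of algorithm (3.5) satisfies $E\Theta\le\varepsilon^2/L$, and the expected work is at most $6INH^2$. With $\varepsilon/2$ in place of $\varepsilon$, the algorithm has accuracy $\varepsilon$.

*Proof:* Averaging lemmas (3.8) and (3.10) over the $I$ executions of (3.4), we obtain
$$E\Theta\le31\Delta/I+4000LD^2/N^2\le\varepsilon^2/L .$$
Each of the $IN$ passes through Steps 1 to 5 of (3.4) has expected work at most $5c(\delta_0)+H^2\le6H^2$. The last assertion follows from Markov's inequality. ∎

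## IV. A Lower Bound on the Work

We shall construct a problem whose variables must be discovered one at a time. Most of them can be discovered only by calls with a small tolerance.

Fix a smooth nondecreasing function $s$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Its integral $S(t)=\int_{-\infty}^ts$ is convex, and $\max\{t-2,0\}\le S(t)\le\max\{t,0\}$. Fix also a smooth nondecreasing $p:\mathbb R\to[0,6]$, such that $p'=1$ on $[-2,2]$ and $p'$ has compact support.

Given positive integers $M,N_1,\dots,N_M$, introduce minimizing variables $a_i$ and maximizing variables $w_{i,j}$, for $i\le M$ and $j\le N_i$. We call $w_{i,1},\dots,w_{i,N_i}$ the $i$-th *link*. The variables receive the *ranks* $1,\dots,T$ in the order
$$w_{1,1},\dots,w_{1,N_1},\ a_1,\ w_{2,1},\dots,w_{2,N_2},\ a_2,\ \dots,\ a_M .$$
Let $\sigma_i=s(a_{i-1})-s(a_i)$, with $s(a_0)=1$ by convention, and let $\beta=1+60\max s'$. Define

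**4.1**
$$V_i=-2S(30\sigma_i-w_{i,1})-\frac2{N_i}\sum_{j<N_i}S\big(N_i(w_{i,j}-w_{i,j+1})\big)-S\big(w_{i,N_i}+p(a_i)-6\big),$$

**4.2**
$$F(a,w)=\sum_{i=1}^M\big[V_i+S(-a_i)-\beta s(2a_i)p(a_i)\big]-\sum_{i=2}^Ms(a_i)p(a_{i-1}).$$

The function $F$ is concave in $w$, with $F(0,w)\le0$ and $|\partial F/\partial w_{i,j}|\le4$. Each term contains at most three variables, and each variable occurs in boundedly many terms. Since $S'$ and $S''$ are bounded, there is an absolute constant $C_1\ge1$ such that

(i) $F(a,0)\ge-C_1M$ and $|\partial F/\partial a_i|\le C_1$;

(ii) the Hessian of $F$ with respect to the variables $a_i$ and $\sqrt{N_i}\,w_{i,j}$ has norm at most $C_1$.

Let $w^{(i)}$ be the vector equal to 30 on link $i$ and to zero elsewhere.

**4.3 Lemma:** Suppose that $a_M<1$, and that $F(a,w)>F(a,w^{(i)})-6$ for every $i$. Then there is an $i$ such that $a_i\le2$ and $\partial F/\partial a_i\le-1$.

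*Proof:* The first term of $V_i$ contributes at most $60s'(a_i)$ to $\partial F/\partial a_i$, and all other contributions are nonpositive. If some $a_i$ lies in $[1,2]$, the term with $\beta$ contributes at most $-\beta$, and the assertion holds. Suppose, then, that no $a_i$ lies in $[1,2]$.

For $a_i<1$, we have
$$\frac{\partial F}{\partial a_i}\le-s(-a_i)-\big[s(a_{i+1})+s(w_{i,N_i}+p(a_i)-6)\big]p'(a_i),$$
where $s(a_{M+1})=0$. The right side is at most $-1$ whenever the bracket is at least 1. This settles the case in which $a_i<1$ and $a_{i+1}>2$ for some $i$.

In the remaining case, let $i$ be the first index with $a_i<1$. Then $\sigma_i=1$, and $\sigma_k=0$ for $k\ne i$. For $k\ne i$, the function $V_k$ is nonpositive and vanishes at $w^{(i)}$, while $V_i\ge-30$ at $w^{(i)}$. If $w_{i,N_i}\le8$, then
$$V_i\le-2(28-w_{i,1})-2(w_{i,1}-w_{i,N_i}-2)\le-36,$$
contrary to the hypothesis. Hence $w_{i,N_i}>8$, and the bracket is again at least 1. ∎

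**4.4 Lemma:** Let $\bar N=\max N_i$ and $0\le k<T$. On the set where all variables of rank above $k$ are less than $1/(2\bar N)$ in absolute value, $F$ does not depend on the variables of rank above $k+1$.

*Proof:* Call a variable small if it obeys this bound. A variable of rank above $k+1$ is small, and so is its predecessor.

If $a_i$ is small, then $s(a_i)=s(2a_i)=S(-a_i)=0$. Thus $a_i$ can enter $F$ only through the last term of $V_i$, or through $s(a_{i+1})p(a_i)$. The latter vanishes when $a_{i+1}$ is small, and the former vanishes when $w_{i,N_i}$ is small.

The first term of $V_i$ vanishes when $a_{i-1}$, $w_{i,1}$ and $a_i$ are small. A middle term vanishes when both of its variables are small. These cases cover every occurrence of a variable of rank above $k+1$. ∎

**4.5 Theorem:** There are absolute constants $C,\kappa>0$ with the following property. Let
$$\varepsilon\le\kappa\min\{LD,\sqrt{L\Delta}\},\qquad C\delta_-\le\delta\le\delta_+,$$
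and consider any randomized method which makes at most $Q$ calls. There exist a problem satisfying (2.2), with $\Omega_x$ and $\Omega_y$ Euclidean balls, and an oracle, such that with probability at least $9/10$ one of the following holds:

(a) the output is not $\varepsilon$-stationary;

(b) the method makes a call with tolerance below $C\delta_-$, and afterwards makes at least
$$\kappa\,\frac{L\Delta}{\varepsilon^2}\Big(\frac{\delta}{\delta_-}\Big)^2$$
calls with tolerance below $\delta$.

This remains true if a call with tolerance $\delta'$ also returns $f$ within $\delta'^2/L$.

*Proof:* Set
$$\rho=5C_1\varepsilon/L,\qquad\alpha=L\rho^2/C_1,\qquad C=6000C_1+1,\qquad M=\lfloor\Delta/(C_1\alpha)\rfloor,$$
$$N_1=1,\qquad N_2=\dots=N_M=\bar N=\lfloor(\delta/(C\delta_-))^2\rfloor .$$
For small $\kappa$ we have $M\ge2$, and $(M-1)\bar N$ is at least the number in (b). Also, $\bar N\le\Lambda/C^2\le D/(60\rho)$.

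*The problem.* Let $m=n$, and let $\pi$ be an injection of $\{1,\dots,T\}$ into $\{1,\dots,n\}$. The variable of rank $k$ is read from coordinate $\pi(k)$, by
$$a_i=x_{\pi(k)}/\rho\qquad\text{or}\qquad w_{i,j}=60\sqrt{N_i}\,y_{\pi(k)}/D .$$
Put $f=\alpha F$, $x_0=y_0=0$, and $\Omega_y=\{\|y\|\le D/2\}$. Take the single constraint $g(x)=\frac L2(\|x\|^2-r^2)$, with $r$ chosen below.

Since $60\bar N/D\le1/\rho$, property (ii) shows that $\nabla f$ is $L$-Lipschitz. By (i), $\phi(0)-\inf\phi\le C_1\alpha M\le\Delta$. Thus (2.2) holds. Each $w^{(i)}$ corresponds to a point of $\Omega_y$.

We claim that, for large $r$, every $\varepsilon$-stationary pair has $a_M\ge1$. For such a pair there are multipliers with
$$\|\lambda_0\nabla_xf+\lambda_1Lx\|\le\varepsilon,\qquad\lambda_1L(r^2-\|x\|^2)\le2\varepsilon^2/L .$$
By (i), $\|\nabla_xf\|\le B$ with $B$ independent of $r$, $n$ and $\pi$. Consequently,
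$$\lambda_1Lr^2\le(B+\varepsilon)r+2\varepsilon^2/L.$$
Fix $r$ so large that this forces $\lambda_1\le\min\{1/2,\varepsilon/(2L\rho)\}$.

Suppose that $a_M<1$. Since $\phi(x)-f(x,y)\le\varepsilon^2/L<\alpha$, lemma (4.3) applies. The corresponding coordinate of $\lambda_0\nabla_xf+\lambda_1Lx$ is at most $-\alpha/(2\rho)+\varepsilon=-3\varepsilon/2$. This contradiction proves the claim.

*The oracle.* Let $h_i=C\sqrt{N_i}\,\delta_-$, so that $h_1=C\delta_-$ and $h_i\le\delta$. The component of $\nabla f$ belonging to $w_{i,j}$ is, in absolute value, at most
$$240\alpha\sqrt{N_i}/D\le h_i-\delta_- .$$
Choose $0<\eta<1/(2\bar N)$, independently of $n$ and $\pi$, so that changing one $w_{i,j}$ by at most $\eta$ changes $\nabla f$ by at most $\delta_-$ and $f$ by at most $\delta_-^2/L$.

Given a call with tolerance $\delta'$, let $k$ be the highest rank whose variable exceeds $\eta$ in absolute value, or $k=0$ if there is none. If rank $k+1$ belongs to some $w_{i,j}$ and $\delta'\ge h_i$, the answer is *masked*: set that variable to zero, evaluate $f$ and $\nabla f$, and replace the corresponding component of the gradient by zero. Otherwise, answer exactly.

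These answers respect the tolerances. By lemma (4.4), a masked answer can be computed from $\pi(1),\dots,\pi(k)$. An exact answer requires at most $\pi(k+1)$ in addition.

*The number of calls.* Draw $\pi$ uniformly, and fix the random numbers of the method. Simulate its run while keeping a counter $k^*$, initially zero. At each call, compute $k$ among the ranks up to $k^*$ only, and answer by the preceding rule, with all variables of rank above $k+1$ set to zero. Increase $k^*$ by one when $k=k^*<T$ and the answer is not masked.

At every stage, the simulated history depends on $\pi$ only through $\pi(1),\dots,\pi(k^*)$. Conditionally on these and on the history, each remaining $\pi(l)$ is uniform on the unused indices.

Since $\Omega_x$ and $\Omega_y$ are bounded, a feasible pair has at most $B'$ coordinates large enough to make a variable exceed $\eta$, with $B'$ independent of $n$. Hence the probability that a variable of rank above $k^*$ exceeds $\eta$, at some call or at the output, is at most
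$$(Q+1)TB'/(n-T).$$
Choose $n$ so that this is at most $1/10$.

Outside this event, the simulated and actual runs agree. An $\varepsilon$-stationary output has $a_M\ge1>\eta$, and so it requires $k^*=T$. The counter advances to a rank in link $i$ only through a call with tolerance below $h_i$. Thus (a) or (b) holds. Averaging over $\pi$, we find a fixed $\pi$ for which the exceptional probability is at most $1/10$. ∎

**4.6 Comment:** The same bound holds if the method need only output an $x$ at which the Moreau envelope of $\phi$ on $\Omega_x$, with parameter $1/(2L)$, has gradient of norm at most $\varepsilon$. Indeed, a saddle point $(\hat x,y)$ of $f+L\|\cdot-x\|^2$ on $\Omega_x\times\Omega_y$ is then $\varepsilon$-stationary, and $\|\hat x-x\|\le\varepsilon/(2L)\le\rho/10$. Hence $a_M\ge9/10>\eta$ at $x$.

Combining the two bounds gives our main result.

**4.7 Theorem:** Let $\varepsilon\le\kappa\min\{LD,\sqrt{L\Delta}\}$, with $\kappa$ a sufficiently small absolute constant. Let $\mathcal W$ be the infimum, over methods of accuracy $\varepsilon$, of the worst-case expected work. Let $\mathcal W_{\rm mon}$ be the same infimum over methods whose successive tolerances never increase.

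(i) Let $c(\delta)=\max\{1,(LD/\delta)^\gamma\}$, with $\gamma\ge0$. Then, up to factors depending only on $\gamma$,
$$\mathcal W\asymp\frac{L\Delta}{\varepsilon^2}\begin{cases}\Lambda^{1+3\gamma/2},&\gamma<2,\\ \Lambda^{2\gamma},&\gamma>2,\end{cases}\qquad\qquad\mathcal W_{\rm mon}\asymp\frac{L\Delta}{\varepsilon^2}\,\Lambda^{1+2\gamma}.$$
For $\gamma=2$, the quantity $\mathcal W\varepsilon^2/(L\Delta)$ lies between constant multiples of $\Lambda^4$ and $\Lambda^4\log^2\Lambda$. The order of $\mathcal W_{\rm mon}$ is attained with a fixed tolerance.

(ii) Let $c$ be any cost satisfying $c(\delta/2)\le A\,c(\delta)$ for all $\delta$, and put
$$\mathcal W_0=\frac{L\Delta}{\varepsilon^2}\sup_{\delta_-\le\delta\le\delta_+}\Big(\frac\delta{\delta_-}\Big)^2c(\delta).$$
Then $\mathcal W$ lies between $\mathcal W_0$ and $\mathcal W_0\log^2\Lambda$, up to factors depending only on $A$.

*Proof:* Suppose that a method of accuracy $\varepsilon$ has expected work at most $\omega$ on every problem. Stop it after $Q=\lceil10\omega\rceil$ calls. Since $c\ge1$, this changes its run with probability at most $1/10$. On the problem of theorem (4.5), alternative (b) then has probability at least $3/4-1/10-1/10>1/2$. Hence
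$$\omega\ge\frac\kappa2\,\frac{L\Delta}{\varepsilon^2}\Big(\frac\delta{\delta_-}\Big)^2c(\delta)\qquad\text{for }C\delta_-\le\delta\le\delta_+ .$$
This range is nonempty when $\kappa$ is small. Its two endpoints give the lower bounds on $\mathcal W$ in (i). Together with the condition on $c$, the whole range gives the lower bound in (ii).

If the tolerances never increase, every call counted in (b) costs at least $c(C\delta_-)$. Taking $\delta=\delta_+$ gives the lower bound on $\mathcal W_{\rm mon}$.

For the upper bounds we use theorem (3.11). In case (i),
$$H^2=N^{3\gamma/2}\Big(\sum_{l=0}^J2^{(\gamma/2-1)l}\Big)^2 .$$
The last factor is bounded for $\gamma<2$, equals $(J+1)^2$ for $\gamma=2$, and has order $N^{\gamma/2-1}$ for $\gamma>2$. In case (ii),
$$NH^2\le(J+1)^2\max_l(\delta_l/\delta_J)^2c(\delta_l).$$

Finally, we may make every call with tolerance $\delta_J$, and let a single answer serve as all of $u_0,\dots,u_J$ in (3.2). Theorem (3.11) still gives the accuracy, and the work is at most $6INc(\delta_J)$. ∎

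## V. Convergence, with Known and with Unknown Errors

In this section we assume (2.2) and suppose, as in [1], that $\Omega_x$ is compact. Let $\varepsilon_k=2^{-k}\min\{LD,\sqrt{L\Delta}\}$. When the tolerances are known, no sieve is needed.

**5.1 Theorem:** Let $(z_k,y_k)$ be the output of (3.5) for $\varepsilon=\varepsilon_k$. With probability one, every accumulation point of this sequence is a zero of $\Theta$.

*Proof:* By theorem (3.11), $E\sum_k\Theta(z_k,y_k)<\infty$. Hence $\Theta(z_k,y_k)\to0$ with probability one, and $\Theta$ is continuous. ∎

Now suppose only that we have maps $G^j$ which converge to $\nabla f$ uniformly on $\Omega_x\times\Omega_y$, at an unknown rate. We borrow the sieve of [1], with the test function
$$\hat\Theta(x,y,G)=\psi(x,G_x)+\max_{y'\in\Omega_y}\langle G_y,y'-y\rangle .$$
It is continuous, and concavity gives $\Theta(x,y)\le\hat\Theta(x,y,\nabla f(x,y))$.

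**5.2 Algorithm:**

*Step 0:* Set $j=k=0$.

*Step 1:* Run (3.5) with $\varepsilon=\varepsilon_k$, answering each call of tolerance $\delta_l$ by $G^{j+l}$. Let $(x,y)$ be the output.

*Step 2:* If $\hat\Theta(x,y,G^j(x,y))\le5\varepsilon_kD$, set $(z_k,y_k)=(x,y)$ and $k=k+1$.

*Step 3:* Set $j=j+1$ and go to Step 1.

**5.3 Theorem:** With probability one, algorithm (5.2) constructs an infinite sequence $(z_k,y_k)$. Every accumulation point of this sequence is a zero of $\Theta$.

*Proof:* Fix $k$ and write $\varepsilon=\varepsilon_k$. For all large $j$, the answers in Step 1 respect the tolerances. By theorem (3.11), the output then satisfies $\Theta\le2\varepsilon^2/L$ with conditional probability at least $1/2$.

In that event, a step of relative length $t=\varepsilon/(LD)$ from $y$ towards any $y'\in\Omega_y$ gives
$$t\langle\nabla_yf(x,y),y'-y\rangle\le2\varepsilon^2/L+Lt^2D^2/2 .$$
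Since $\varepsilon^2/L\le\varepsilon D$, it follows that $\hat\Theta(x,y,\nabla f(x,y))\le9\varepsilon D/2$. By uniform continuity on compact sets, the test in Step 2 is then passed, provided that $j$ is large. Hence $k$ remains fixed forever with probability zero.

Along the accepted pairs, $j\to\infty$ and $\varepsilon_k\to0$. At an accumulation point we therefore have $0\le\Theta\le\hat\Theta(\cdot,\cdot,\nabla f)\le0$. ∎

## Conclusion

For nonconvex-concave problems with Lipschitz gradients, we have replaced the qualitative convergence theorem of [1] by a work bound which is optimal in unrestricted dimension, up to constants, for every cost $\delta^{-\gamma}$ with $\gamma\ne2$. Only about $\varepsilon^{-2}$ calls need the finest tolerance, of order $\varepsilon^2$, and a tolerance of order $\varepsilon^{3/2}$ suffices for most of the $\varepsilon^{-3}$ calls. A method which only refines its precision cannot exploit this difference. We have not closed the logarithmic gap at $\gamma=2$, nor have we shown that the optimal work can be attained deterministically or with unknown errors.
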